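# Two-Cycles and Exact Convergence Rates of the Implicitly Restarted Lanczos Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be real symmetric. Run the implicitly restarted Lanczos method in exact arithmetic, keeping the $k$ smallest Ritz values and using the other $s$ as shifts, with $k,s\ge1$ fixed. Suppose the starting vector involves $N>k+s$ distinct eigenvalues $\lambda_1<\dots<\lambda_N$. We prove that the shifts converge along the even and along the odd restarts, and that each retained Ritz value has an exact linear rate:

$$\frac{\theta_{j+2,i}-\lambda_i}{\theta_{j,i}-\lambda_i}\longrightarrow\rho_i\in(0,1).$$

For a Gaussian start and $N>k+2s$, the support of the law of $\rho_i$ is exactly the interval $[M_{2s}^2,M_s^4]$. Here $M_d$ is the least maximum modulus on $\{\lambda_{k+1},\dots,\lambda_N\}$ of a polynomial of degree at most $d$ that equals one at $\lambda_i$. We also show that the squared spectral coordinates of the residual directions are asymptotic to an orbit of restarted conjugate gradients, and conversely. With the recent resolution of Forsythe's conjecture, this implies that the residual directions converge on each parity for all nonterminating inputs of order $n$ precisely when $s\le3$ or $n\le k+s+3$.

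**Contents.** 1 Introduction · 2 Preliminaries · 3 Overview · 4 Proof of the Main Theorems

## 1 Introduction

The implicitly restarted Lanczos method computes a few extreme eigenvalues of a symmetric matrix in bounded storage [Sor92, CRS94]. With exact shifts it underlies the symmetric solver of ARPACK, and it is mathematically equivalent to thick-restart Lanczos [WS00].

Fix $k,s\ge1$ and put $m=k+s$. Cycle $j$ computes the Ritz values $\theta_{j,1}<\dots<\theta_{j,m}$ of $A$ on

$$\mathcal K_m(A,v_j)=\operatorname{span}\{v_j,Av_j,\dots,A^{m-1}v_j\}.$$

It keeps the $k$ smallest and uses the rest as shifts:

$$\pi_j(t)=\prod_{i=k+1}^m(t-\theta_{j,i}),\qquad v_{j+1}=\pi_j(A)v_j .$$

Each cycle after the first costs $s$ products with $A$. Replacing $A$ by $-A$ covers the largest eigenvalues.

The unwanted Ritz values are known in practice to stagnate and to slow the method down [Bre16]. For conjugate gradients (CG) restarted every $s$ steps, the corresponding effect is the subject of Forsythe's two-cycle conjecture [For68], proved for $s=2$ in [Pen26] and decided for all $s$ in [CST26]. We develop the two-cycle theory for the eigensolver and use it to determine how fast the method converges.

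Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues on whose eigenspaces $v_0$ has nonzero projection. Put $\Sigma=\{\lambda_{k+1},\dots,\lambda_N\}$, and for $z<\lambda_{k+1}$ let

$$M_d(z)=\min\Big\{\max_{\lambda\in\Sigma}|P(\lambda)|:\ \deg P\le d,\ P(z)=1\Big\}.$$

Call a real polynomial $Q$ of degree at most $2s$ a *cycle polynomial* if there are points $\xi_0<\dots<\xi_s$ of $\Sigma$ with

$$Q(\xi_a)=1\quad(0\le a\le s),\qquad \min_{[\xi_{a-1},\xi_a]}Q\le0\quad(1\le a\le s).$$

**Theorem 1.1** (Two-cycle of shifts and exact rates)**.** *Let $A$ be real symmetric and assume $N>k+s$. In exact arithmetic the iteration never terminates, and there are monic polynomials $\pi_{\rm e},\pi_{\rm o}$ such that*

$$\pi_{2j}\to\pi_{\rm e},\qquad \pi_{2j+1}\to\pi_{\rm o}.$$

*The polynomial $Q=\pi_{\rm e}\pi_{\rm o}/(\pi_{\rm e}\pi_{\rm o})(\lambda_{k+1})$ is a cycle polynomial. For every $i\le k$,*

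$$\rho_i:=\lim_{j\to\infty}\frac{\theta_{j+2,i}-\lambda_i}{\theta_{j,i}-\lambda_i}=\frac1{Q(\lambda_i)^2},\qquad 0<\rho_i\le M_s(\lambda_i)^4<1 .$$

Thus the adaptive filter eventually behaves like one fixed polynomial, and no such starting vector gives superlinear convergence. The next theorem says which polynomials a random start produces. Let $\mathcal Q$ be the set of cycle polynomials with $|Q|\le1$ on $\Sigma$.

**Theorem 1.2** (Rates from a random start)**.** *Let $A$ be real symmetric with $N>k+2s$ distinct eigenvalues, and let $v_0$ be standard Gaussian. The support of the law of $Q$ is exactly $\mathcal Q$. For every $z<\lambda_{k+1}$, the support of the law of $1/Q(z)$ is $[M_{2s}(z),M_s(z)^2]$. In particular, the support of the law of $\rho_i$ is*

$$\big[M_{2s}(\lambda_i)^2,\ M_s(\lambda_i)^4\big].$$

Asymptotically, two cycles do at least as well as two applications of the best filter of degree $s$, and almost surely no better than the best filter of degree $2s$. Every open interval of rates between these two has positive probability. For a well-filled spectrum this fixes the cost up to an absolute constant.

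**Corollary 1.3** (Almost sure cost)**.** *In Theorem 1.2, suppose that consecutive points of $\Sigma$ are at most $(\lambda_N-\lambda_{k+1})/(8s^2)$ apart. Let $i\le k$ and assume*

$$g_i:=\frac{\lambda_{k+1}-\lambda_i}{\lambda_N-\lambda_{k+1}}\le\frac1{16s^2}.$$

*Almost surely, the number $n_i(\epsilon)$ of products with $A$ needed to reach $\theta_{j,i}-\lambda_i\le\epsilon$ satisfies*

$$\frac1{18\,s\,g_i}\le\lim_{\epsilon\to0}\frac{n_i(\epsilon)}{\log(1/\epsilon)}\le\frac1{3\,s\,g_i}.$$

For comparison, the Chebyshev bound for unrestarted Lanczos has $g_i^{-1/2}$ in place of $(sg_i)^{-1}$.

The residuals of all Ritz vectors in cycle $j$ are parallel to the $(m+1)$st Lanczos vector $y_j$, whose sign we fix by taking positive off-diagonal coefficients. Forsythe's question can be asked of these directions.

**Theorem 1.4** (Residual directions)**.** *Let $k\ge1$.*

1. *Under the hypotheses of Theorem 1.1, if $s\le3$ or $N\le k+s+3$, then $(y_{2j})$ and $(y_{2j+1})$ converge.*
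2. *If $s\ge4$ and $n\ge k+s+4$, there are a diagonal matrix of order $n$ and a starting vector with $N>k+s$ for which $(y_{2j})$ diverges.*

The same cycles drive deflated restarting for linear systems [Mor02, EEG11].

**Corollary 1.5** (Deflated restarting)**.** *In Theorem 1.1, let $A$ be positive definite and put $b=v_0$, $\hat x_0=0$. Define $\hat x_{j+1}\in\hat x_j+\mathcal K_m(A,v_j)$ by $b-A\hat x_{j+1}\perp\mathcal K_m(A,v_j)$. Then*

$$\|b-A\hat x_{j+2}\|\,/\,\|b-A\hat x_j\|\longrightarrow1/Q(0).$$

Repeated eigenvalues are allowed throughout. All results are asymptotic and concern exact arithmetic with fixed $k$ and $s$ and no locking. Theorem 1.4 uses the classification in [CST26], whose counterexample is computer-assisted. The other results do not depend on it. We do not decide whether the directions converge for almost every start when $s\ge4$.

**Earlier results for this iteration.** Sorensen [Sor92] and Aishima [Ais13] established global convergence of the retained Ritz values. Casulli, Kressner and Shao [CKS26] note that these results are qualitative and give no rates. Morgan [Mor96] and Stathopoulos, Saad and Wu [SSW98] interpreted the retained vectors as an approximate deflation. Lemma 4.2 below gives an exact form of that idea.

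For $k=1$ the method is $s$-step steepest descent for the Rayleigh quotient. Chebyshev upper bounds are classical in that case [Kny86], and Zhuk [Zhu93] proved that the iteration parameters converge on each parity. For $k=1$, therefore, parts of Theorems 1.1 and 1.2 overlap with earlier work. I know of no earlier version of either theorem for general $k$ and $s$.

**Related results for restarted CG.** Akaike [Aka59] proved the two-cycle theorem for $s=1$. Zhuk and Bondarenko [ZB84] studied the essential range of the asymptotic rate, which is the precedent for Theorem 1.2. Zhuk [Zhu95] proved parity convergence of the restart polynomials for every $s$. He also proved local attraction of stable cycles on $s+1$ nodes (see [CST26, §1.3]). I rely on abstracts and on [CST26] for the contents of these papers of Zhuk.

**Method and organization.** In [Pen26], vanishing spectral coordinates are absorbed into an exact identity instead of being dropped, and neutral coordinates are controlled through their logarithms. We use both ideas, applying the first to the wanted eigenvalues. The identities in Lemma 4.3 are from [CST26, Lemma 2.1]. Shadowing by means of a unipotent derivative appears in [CST26, Lemma 3.3], and we need a version with feedback that works in both directions.

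Section 2 collects notation and quoted facts, Section 3 outlines the argument, and Section 4 contains the proofs.

## 2 Preliminaries

**Spectral coordinates.** Every vector in the iteration is a polynomial in $A$ applied to $v_0$. Using the normalized spectral projections of $v_0$ as a basis, we may assume that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and that $v_0$ has positive coordinates. For a Gaussian start, the law of these coordinates has a positive density on the positive orthant. We do not normalize $v_j$, and we put

$$\mu_j=\sum_l v_{j,l}^2\,\delta_{\lambda_l},\qquad D(t)=\prod_{i\le k}(t-\lambda_i),\qquad\Delta=\lambda_N-\lambda_1 .$$

The real polynomials of degree at most $d$ form the space $\mathcal P_d$. Constants $C$ may depend on the orbit but not on $j$.

**Orthogonal polynomials.** Let a positive measure have finitely many atoms, at least $d+1$, and let $p$ be its monic orthogonal polynomial of degree $d$. Then

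$$p\text{ takes nonzero values of alternating sign at some }d+1\text{ atoms.}\tag{1}$$

Otherwise some element of $\mathcal P_{d-1}$ would share the sign of $p$ at every atom where $p\ne0$, contradicting orthogonality. In particular, the roots of $p$ are real and simple, and they strictly interlace those atoms.

**Definition 2.1** (Forsythe map)**.** *For a probability vector $w$ on $\Sigma$, let $H(w)$ be the minimum of $\int P^2dw$ over monic $P$ of degree $s$. It is positive exactly when $w$ has at least $s+1$ atoms. In that case let $\pi_w$ be the minimizer, which is the orthogonal polynomial, and put*

$$Tw=\pi_w^2\,w/H(w).$$

By (1), $Tw$ again has at least $s+1$ atoms. For positive nodes, $T$ is the map induced on the squared coordinates of the normalized residual by one CG cycle of length $s$. Translating the nodes does not change $T$. We quote the following classification, which is used only for Theorem 1.4.

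**Theorem 2.2** ([CST26, Theorems 1.1, 1.2 and §1.1]; [Aka59] for $s=1$; [Pen26] for $s=2$)**.** *If $s\le3$, or if there are at most $s+3$ nodes, every orbit of $T$ converges on each parity. For each $s\ge4$ there is an orbit on $s+4$ nodes whose even subsequence diverges.*

**Definition 2.3** (Pseudo-orbit)**.** *A sequence $(w_j)_{j\ge j_0}$ of probability vectors on $\Sigma$, each with at least $s+1$ atoms, is a* pseudo-orbit *if coordinatewise*

$$e^{-\eta_j}Tw_j\le w_{j+1}\le e^{\eta_j}Tw_j,\qquad\sum_j\eta_j<\infty .$$

*It is* geometric *if $\eta_j=O(\gamma^j)$ for some $\gamma<1$. A node is* persistent *if its weight is never zero.*

**Cycle polynomials.** A cycle polynomial has at least two roots, counted with multiplicity, in each interval $(\xi_{a-1},\xi_a)$. It therefore has exactly two in each, and no others. Its degree is $2s$, its leading coefficient is positive, and

$$Q(t)>1\qquad(t<\xi_0).\tag{2}$$

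**Approximation facts.** Let $C_d$ be the Chebyshev polynomial. If $P\in\mathcal P_d$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le d^2$ on $[-1,1]$ and $|P'|\le|C_d'|$ at real points outside it. If $|\Sigma|>d$, the polynomial attaining $M_d(z)$ takes the values $\pm M_d(z)\ne0$ with alternating signs at $d+1$ points of $\Sigma$. These are Markov's inequality, Chebyshev's extremal property and the alternation theorem [Riv90].

## 3 Overview

**Exact deflation.** The Ritz polynomial of cycle $j$ factors as $W_j\pi_j$, where $W_j$ carries the retained Ritz values. Testing its orthogonality against multiples of $D$ removes the wanted eigenvalues without any error. It follows that $\pi_j$ is the orthogonal polynomial of degree $s$ for the measure $DW_j\mu_j$. This measure lives on $\Sigma$ and is eventually positive. A restart multiplies it by $\pi_j^2\,W_{j+1}/W_j$, and the second factor telescopes. The normalized measures therefore form a pseudo-orbit of $T$.

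**Limits and rates.** Forsythe's quantity $H$ increases under $T$, and its increment bounds the change of the shifts over two cycles. Both facts survive summable perturbations, so the shifts converge on each parity. A second orthogonality relation expresses each Ritz value error through the deflated measure, and this gives its exact rate.

**Random starts.** Almost surely no shift ever equals an eigenvalue, which forces $|Q|\le1$ on all of $\Sigma$. Conversely, if the inequality is strict away from $s+1$ nodes, an open set of starts has its limit near $Q$. An explicit deformation shows that these polynomials are dense in $\mathcal Q$. The same deformation slows the convergence unless $Q$ is a square, so the set of rates has no gaps.

**Shadowing.** In logarithmic weights the derivative of $T$ is a reflection. At a two-cycle, the two reflections fix the same subspace, so powers of their product grow only linearly. Geometrically small errors can then be removed from an orbit or inserted into it. This transfers Theorem 2.2 in both directions.

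## 4 Proof of the Main Theorems

### 4.1 Polynomial form of one cycle

> **Restarted-Lanczos$(k,s)$.** For $j=0,1,2,\dots$:
>
> 1. Let $p_j(t)=\prod_{i\le m}(t-\theta_{j,i})$ be the monic orthogonal polynomial of degree $m$ for $\mu_j$.
> 2. Factor $p_j=W_j\pi_j$, where $W_j(t)=\prod_{i\le k}(t-\theta_{j,i})$.
> 3. Set $v_{j+1}=\pi_j(A)v_j$, $\ r_j=p_j(A)v_j=W_j(A)v_{j+1}$, and $y_j=r_j/\|r_j\|$.

For $i\le k$, the unit Ritz vector $u_{j,i}$ is a positive multiple of $\big(W_j/(t-\theta_{j,i})\big)(A)\,v_{j+1}$. It satisfies $(A-\theta_{j,i})u_{j,i}=\varrho_{j,i}y_j$ with $0<\varrho_{j,i}\le\Delta$. We include a proof of global convergence, in the form we need.

**Lemma 4.1** (Persistence and convergence)**.** *If $v_0$ has at least $m+1$ nonzero coordinates, so does every $v_j$, and $r_j\neq0$. If all coordinates of $v_0$ are nonzero, then coordinates $1,\dots,k+1$ never vanish, and for $i\le k$ the sequence $\theta_{j,i}>\lambda_i$ decreases to $\lambda_i$.*

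*Proof.* By (1), $p_j$ is nonzero at $m+1$ atoms of $\mu_j$. These atoms survive the restart, which proves the first assertion. Interlacing gives $\theta_{j,i}>\lambda_i$ for all $i\le m$. Every shift therefore exceeds $\lambda_{k+1}$, and the first $k+1$ coordinates survive.

The orthonormal vectors $u_{j,1},\dots,u_{j,k},y_j$ lie in $\mathcal K_m(A,v_{j+1})$. The min–max principle gives $\theta_{j+1,i}\le\theta_{j,i}$ for $i\le k$. With $c=\varrho_{j,i}/\Delta\le1$, the Rayleigh quotient of $u_{j,i}-cy_j$ is at most

$$\theta_{j,i}-\frac{2c\varrho_{j,i}-c^2\Delta}{1+c^2}\le\theta_{j,i}-\frac{\varrho_{j,i}^2}{2\Delta}.$$

Replace $u_{j,i}$ by this vector and use the trace minimum principle. The sum of the retained Ritz values drops by at least $\varrho_{j,i}^2/(2\Delta)$, so $\varrho_{j,i}\to0$. Hence $\theta_{j,i}$ tends to an eigenvalue $\lambda_{l(i)}$, and $u_{j,i}$ tends up to sign to the corresponding coordinate vector. Orthogonality gives $l(1)<\dots<l(k)$.

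Suppose $b=l(k)>k$, and choose $a\le k$ different from all $l(i)$. The ratio of coordinates $a$ and $b$ of $u_{j,k}$ is

$$\frac{v_{j+1,a}}{v_{j+1,b}}\prod_{i<k}\frac{\lambda_a-\theta_{j,i}}{\lambda_b-\theta_{j,i}} .$$

The product has a nonzero limit. All shifts exceed $\lambda_b>\lambda_a$, so the first factor is nondecreasing in modulus. The ratio cannot tend to zero, which is a contradiction. Thus $l(i)=i$. ∎

### 4.2 Exact deflation

Choose $j_0$ with $\theta_{j_0,k}<\lambda_{k+1}$. For $j\ge j_0$, the measure

$$\nu_j=DW_j\,\mu_j$$

is positive, is supported on $\Sigma$, and has at least $s+1$ atoms. Let $|\nu_j|$ be its mass, and put

$$w_j=\nu_j/|\nu_j|,\qquad H_j=H(w_j),\qquad\varepsilon_j=\sum_{i\le k}(\theta_{j,i}-\lambda_i).$$

**Lemma 4.2** (Deflation identities)**.** *One has $\pi_j=\pi_{w_j}$, and $(w_j)$ is a pseudo-orbit with $\eta_j=O(\varepsilon_j)$. For $i\le k$,*

$$-D'(\lambda_i)\,W_j(\lambda_i)\,v_{j+1,i}^2=|\nu_j|H_j\int\frac{d(Tw_j)(t)}{t-\lambda_i}.\tag{3}$$

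*Moreover, with $Tw_j$ extended by zero to the wanted coordinates,*

$$|\nu_{j+1}|=|\nu_j|H_j\big(1+O(\varepsilon_j)\big),\quad \|r_j\|^2=|\nu_j|H_j\big(1+O(\varepsilon_j)\big),\quad y_{j,l}^2=(Tw_j)_l+O(\varepsilon_j).\tag{4}$$

*Proof.* If $h\in\mathcal P_{s-1}$, then $Dh\in\mathcal P_{m-1}$, so

$$\int\pi_jh\,d\nu_j=\int p_jDh\,d\mu_j=0 .$$

This proves $\pi_j=\pi_{w_j}$. Since $\mu_{j+1}=\pi_j^2\mu_j$,

$$\nu_{j+1}=\frac{W_{j+1}}{W_j}\,\pi_j^2\,\nu_j .$$

On $\Sigma$, each factor $(t-\theta_{j+1,i})/(t-\theta_{j,i})$ is at least one and is nonincreasing in $t$. Hence $1\le W_{j+1}/W_j\le e^{\eta_j}$ there, where

$$\eta_j=\log W_{j+1}(\lambda_{k+1})-\log W_j(\lambda_{k+1})=O(\varepsilon_j).$$

The series $\sum\eta_j$ telescopes and converges. This gives the pseudo-orbit property and the first relation in (4).

Next, $p_j$ is orthogonal to $\pi_jD/(t-\lambda_i)\in\mathcal P_{m-1}$. The only wanted node that contributes to this inner product is $\lambda_i$. Separating its term gives (3).

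For $l>k$ we have $r_{j,l}^2=(W_j/D)(\lambda_l)\,|\nu_j|H_j\,(Tw_j)_l$, and $W_j/D=1+O(\varepsilon_j)$ on $\Sigma$. For $i\le k$, equation (3) and $W_j(\lambda_i)=O(\varepsilon_j)$ give

$$r_{j,i}^2=W_j(\lambda_i)^2v_{j+1,i}^2=O(\varepsilon_j)\,|\nu_j|H_j .$$

The rest of (4) follows. ∎

### 4.3 Limits of pseudo-orbits

**Lemma 4.3** (Two-step identities)**.** *Let $H=H(w)>0$, $H'=H(Tw)$ and $q=\pi_w\pi_{Tw}$. Then*

$$\int(q-H')^2dw=H'(H'-H),\tag{5}$$

*and for $h\in\mathcal P_{s-1}$,*

$$HH'\int(\pi_w-\pi_{T^2w})\,h\,d(T^2w)=\int\pi_wh\,(q-H')^2dw.\tag{6}$$

*Proof.* Since $\pi_{Tw}-\pi_w\in\mathcal P_{s-1}$, we have $\int q\,dw=H$. Also $q^2w=HH'\,T^2w$, so $\int q^2dw=HH'$. These give (5).

For (6), expand the square on the right. Both $\int\pi_wh\,dw$ and $\int\pi_whq\,dw=H\int\pi_{Tw}h\,d(Tw)$ vanish. What remains is $HH'\int\pi_wh\,d(T^2w)$, and $\pi_{T^2w}$ is orthogonal to $h$ for $T^2w$. ∎

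**Lemma 4.4** (Limiting cycle polynomial)**.** *For every pseudo-orbit there are $\beta>0$ and monic polynomials $\pi_{\rm e},\pi_{\rm o}$ with*

$$H(w_j)\to\beta,\qquad\pi_{w_{2j}}\to\pi_{\rm e},\qquad\pi_{w_{2j+1}}\to\pi_{\rm o},\qquad w_{j+2}-w_j\to0 .$$

*The polynomial $Q=\pi_{\rm e}\pi_{\rm o}/\beta$ has the following properties.*

1. *Every limit point $w$ of $(w_j)$ satisfies $H(w)=H(Tw)=\beta$, $\pi_w\pi_{Tw}=\beta Q$, $Q=1$ on $\operatorname{supp}w$, and $T^2w=w$.*
2. *$Q$ is a cycle polynomial.*
3. *At a persistent node, $w_{j+2,l}/w_{j,l}\to Q(\lambda_l)^2$ and $|Q(\lambda_l)|\le1$.*
4. *For $z<\min\Sigma$, one has $1/Q(z)\le M_s(z)^2$.*

*Proof.* By (5), $d_j:=\log H(Tw_j)-\log H(w_j)\ge0$. The minimum defining $H$ is monotone in the measure, so

$$\big|\log H(w_{j+1})-\log H(w_j)-d_j\big|\le\eta_j .$$

Since $H$ is bounded above, $\sum d_j<\infty$ and $\log H(w_j)$ converges. Let $c=\inf_jH(w_j)>0$.

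The set $\{H\ge c\}$ is compact and convex, because $H$ is an infimum of linear functions. It is invariant under $T$. On this set the Gram matrices of $\mathcal P_{s-1}$ are uniformly positive definite, and the rational maps $w\mapsto\pi_w$ and $T$ are Lipschitz. Take $h=\pi_w-\pi_{T^2w}$ in (6) and use (5) to obtain

$$\|\pi_{T^2w}-\pi_w\|\le C\big(H(Tw)-H(w)\big).$$

Also $\|w_{j+2}-T^2w_j\|\le C(\eta_j+\eta_{j+1})$. Therefore

$$\|\pi_{w_{j+2}}-\pi_{w_j}\|\le C(d_j+\eta_j+\eta_{j+1}).$$

The right side is summable, so the polynomials converge on each parity.

If $w_j\to w$ along a subsequence, then $w_{j+1}\to Tw$ along it. This gives the first two statements of part 1. Equation (5) then gives $Q=1$ on the support, whence $T^2w=Q^2w=w$. By compactness, $w_{j+2}-w_j\to0$.

By (1), $\pi_w$ alternates in sign at $s+1$ points of $\operatorname{supp}w$. So does $\pi_{Tw}$, which equals $\beta/\pi_w$ there. Hence $Q$ equals one at these points and vanishes between consecutive ones. This is part 2.

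The limit in part 3 follows from the definition of a pseudo-orbit. It cannot exceed one, because the weights are bounded.

For part 4, put $E(w)=\int(t-z)^{-1}dw$. The polynomial $\pi_w/\pi_w(z)$ minimizes $\int P^2(t-z)^{-1}dw$ over $P\in\mathcal P_s$ with $P(z)=1$, since every competitor differs from it by $(t-z)h$ with $h\in\mathcal P_{s-1}$. Thus

$$\frac{H(w)\,E(Tw)}{\pi_w(z)^2}\le M_s(z)^2E(w).$$

Apply this at a limit point $w$ and at $Tw$, and multiply the two inequalities. The result is $Q(z)^{-2}\le M_s(z)^4$. ∎

### 4.4 Exact rates

We return to the pseudo-orbit of Lemma 4.2.

**Lemma 4.5** (Two-cycle error ratios)**.** *One has $Q(\lambda_{k+1})=1$, and for $i\le k$,*

$$\frac{\theta_{j+2,i}-\lambda_i}{\theta_{j,i}-\lambda_i}\to\frac1{Q(\lambda_i)^2}<1,\qquad\frac{\|r_{j+2}\|}{\|r_j\|}\to\beta .$$

*In particular, the pseudo-orbit is geometric.*

*Proof.* The node $\lambda_{k+1}$ is persistent by Lemma 4.1, so $|Q(\lambda_{k+1})|\le1$. By (2) it must be $\xi_0$. Hence $Q(\lambda_{k+1})=1$ and $Q(\lambda_i)>1$ for $i\le k$.

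Divide (3) at time $j+2$ by (3) at time $j$. The integrals are bounded away from zero and differ by $o(1)$. By (4), $|\nu_{j+2}|/|\nu_j|\to\beta^2$. Finally,

$$\frac{v_{j+3,i}^2}{v_{j+1,i}^2}=(\pi_{j+1}\pi_{j+2})(\lambda_i)^2\to\beta^2Q(\lambda_i)^2 .$$

It follows that $W_{j+2}(\lambda_i)/W_j(\lambda_i)\to Q(\lambda_i)^{-2}$. The first limit now follows from $W_j(\lambda_i)/(\lambda_i-\theta_{j,i})\to D'(\lambda_i)\ne0$, and the second from (4). Thus $\varepsilon_j$, and with it $\eta_j$, decays geometrically. ∎

### 4.5 The limits reached from a random start

Assume $N>k+2s$ in this subsection, except in Lemma 4.7. The set $\mathcal Q$ is closed. It is also bounded, since $|\Sigma|>2s$, and so it is compact.

**Lemma 4.6** (Almost sure persistence)**.** *For almost every $v_0$, all nodes are persistent, and hence $Q\in\mathcal Q$.*

*Proof.* Let $U$ be the open set of vectors with at least $m+1$ nonzero coordinates. On $U$, the coefficients of $p_0$ are rational functions and its roots are simple. The restart is therefore a real-analytic map $U\to U$, and each $\pi_j(\lambda_l)$ is real-analytic in $v_0\in U$.

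Take a nonnegative $v_0$ with exactly $m+1$ nonzero coordinates, one of them the $l$th. By Lemma 4.1 none of them ever vanishes, so $\pi_j(\lambda_l)\ne0$. The same holds at nearby points of the positive orthant. The orthant is connected, so the zero set of $\pi_j(\lambda_l)$ in it is null. Take the union over $j$ and $l$, and apply Lemma 4.4. ∎

For the converse we need coordinates that remain regular when the wanted eigenvectors have converged. Given a vector $v$ with spectral measure $\mu$, put

$$Z=\int D^2d\mu,\qquad x=D^2\mu/Z,\qquad a_i=Z/v_i^2\quad(i\le k).$$

Then $x$ is a probability vector on $\Sigma$. Every pair $(x,a)$ with all $a_i>0$ comes from some $v$. Along a run, $x_j$ is proportional to $(D/W_j)w_j$, so $x_j-w_j\to0$.

**Lemma 4.7** (Local form of the restart)**.** *Near any point $(x,0)$ with $H(x)>0$, the shift polynomial extends to an analytic function $\pi=\pi^{x,a}$ with $\pi^{x,0}=\pi_x$. The restart is the analytic map $\Phi(x,a)=(x',a')$ given by*

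$$x'=\frac{\pi^2x}{\int\pi^2dx},\qquad a_i'=a_i\,\frac{\int\pi^2dx}{\pi(\lambda_i)^2}.\tag{7}$$

*Proof.* Write the Ritz polynomial as $p=DP+R$, with $P$ monic of degree $s$ and $\deg R<k$. The polynomials $Dh$ with $h\in\mathcal P_{s-1}$, together with the $D/(t-\lambda_i)$, span $\mathcal P_{m-1}$. Orthogonality to them reads

$$\int\Big(P+\frac RD\Big)h\,dx=0,\qquad D'(\lambda_i)R(\lambda_i)+a_i\int\Big(P+\frac RD\Big)\frac{dx}{t-\lambda_i}=0 .$$

This is a square linear system whose coefficients are polynomials in $(x,a)$. At $a=0$ it has the unique solution $R=0$, $P=\pi_x$. So $p$ is analytic nearby and equals $D\pi_x$ at $a=0$. The roots of $D\pi_x$ are simple, and the $s$ largest are those of $\pi_x$. The factor belonging to the $s$ largest roots is therefore analytic. Formula (7) follows from $v'=\pi(A)v$. ∎

Let $\mathcal Q^\circ$ consist of those $Q\in\mathcal Q$ with $|Q|<1$ on $\Sigma\setminus\{\xi_0,\dots,\xi_s\}$.

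**Lemma 4.8** (Local attraction)**.** *Let $Q_*\in\mathcal Q^\circ$. For every neighborhood of $Q_*$, there is a nonempty open set of starts whose limiting polynomial lies in that neighborhood.*

*Proof.* Put $S=\{\xi_0,\dots,\xi_s\}$ and $L=\prod_a(t-\xi_a)$. The signed measures on $S$ that annihilate $\mathcal P_{s-1}$ are the multiples of $1/L'$. Thus $\pi_ww\propto1/L'$ for every positive $w$ on $S$. It follows that $Tw\propto1/(wL'^2)$, and so $T^2w=w$.

Factor $Q_*=\pi_1\pi_2/\beta$ into monic polynomials, each with one root in every interval $(\xi_{a-1},\xi_a)$. The probability vector $w_*\propto1/(\pi_1L')$ on $S$ is positive and has orthogonal polynomial $\pi_1$. Since $\pi_1\pi_2=\beta$ on $S$, the vector $Tw_*\propto1/(\pi_2L')$ has orthogonal polynomial $\pi_2$. Both vectors have $H=\int\pi_1\pi_2=\beta$.

For a state $X=(x,a)$ with nonnegative entries, put

$$\tau(X)=\sum_{\lambda_l\notin S}x_l+\sum_ia_i .$$

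By (7), $\Phi^2$ multiplies each summand by a continuous factor. At $(w_*,0)$ these factors are $Q_*(\lambda_l)^2$ and $Q_*(\lambda_i)^{-2}$, and all are less than one. Also, $\Phi^2$ is the identity where $\tau=0$. On a small ball about $(w_*,0)$ we therefore have, with some $\gamma<1$,

$$\tau(\Phi^2X)\le\gamma\,\tau(X),\qquad\|\Phi^2X-X\|\le C\tau(X).$$

By induction, an orbit of $\Phi^2$ that starts close enough to the center stays in the ball and moves a total distance of at most $C\tau(X)/(1-\gamma)$. Its limit is a point $(\tilde w,0)$ with $\tilde w$ as close to $w_*$ as we wish. The limiting shift polynomials are $\pi_{\tilde w}$ and $\pi_{T\tilde w}$, which are close to $\pi_1$ and $\pi_2$. These starts contain a nonempty open subset of the positive orthant. ∎

**Lemma 4.9** (Deformation of cycle polynomials)**.** *For every $Q\in\mathcal Q$ there is $f\in\mathcal P_{2s}$ with $Q+\epsilon f\in\mathcal Q^\circ$ for all small $\epsilon>0$. If $Q$ is not a square and $z<\lambda_{k+1}$ is given, one can also arrange $f(z)<0$.*

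*Proof.* For $1\le a\le s$, let $J_a$ be the closed interval between the two roots of $Q$ in $(\xi_{a-1},\xi_a)$. Call it *degenerate* if it is a single point. For $a<s$, let $G_a$ be the open interval between $J_a$ and $J_{a+1}$.

The derivative $Q'$ has one root in each $J_a$, one in each $G_a$, and no others. The points of $\Sigma$ where $Q=1$, which we call contact points, are therefore $\xi_0$, $\xi_s$, and one or two points in each $G_a$. The points where $Q=-1$ lie in nondegenerate intervals $J_a$.

We seek $h\in\mathcal P_{s-1}$ with three properties:

- (i) $(-1)^{s-a+1}h>0$ on each nondegenerate $J_a$;
- (ii) $(-1)^{s-a+1}h<0$ on each degenerate $J_a$;
- (iii) within each $G_a$, $h$ has the same nonzero sign at all contact points.

Choose $c_a\in G_a$ to the left of the contact points there. If every $J_a$ is degenerate, so that $Q$ is a square, take $h=\prod_{a<s}(t-c_a)$.

Otherwise, let $h_0$ have leading coefficient $-1$ and the following $s-1$ roots: every degenerate $J_a$, and $c_a$ for every nondegenerate $J_a$ except the last. Exactly $s-a$ of these roots lie to the right of a nondegenerate $J_a$. Thus $h_0$ satisfies (i) and (iii), and it vanishes at the degenerate intervals. Obtain $h$ by adding a small multiple of an interpolating polynomial that satisfies (ii).

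Now let $S$ consist of $\xi_0$, $\xi_s$ and one contact point from each $G_a$, and put

$$f=h\prod_{\xi\in S}(t-\xi).$$

For any such $S$, the product has sign $(-1)^{s-a+1}$ on $J_a$. Hence $f>0$ on the nondegenerate intervals and $f<0$ at the degenerate ones.

Suppose $G_a$ has two contact points $\xi<\xi'$. The factors coming from outside $G_a$ have a constant sign on $G_a$, whatever the other choices. By (iii), the sign of $f$ at the omitted point is therefore reversed when we choose $\xi'$ instead of $\xi$. In each such $G_a$, make the choice for which this sign is negative.

For small $\epsilon>0$, the polynomial $Q+\epsilon f$ equals one on $S$ and has modulus less than one on $\Sigma\setminus S$. It is negative somewhere in each $J_a$. Thus it lies in $\mathcal Q^\circ$.

In the nonsquare case, $h_0\prod_{\xi\in S}(t-\xi)$ has even degree, negative leading coefficient, and all its roots to the right of $z$. It is negative at $z$ for every choice of $S$. So is $f$, when $h$ is close enough to $h_0$. ∎

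**Lemma 4.10** (The interval of rates)**.** *For $z<\lambda_{k+1}$,*

$$\{1/Q(z):Q\in\mathcal Q\}=[M_{2s}(z),M_s(z)^2].$$

*Proof.* The set $\mathcal R$ on the left is compact. Each $Q/Q(z)$ is a competitor for $M_{2s}(z)$, so $\min\mathcal R\ge M_{2s}(z)$. By Lemmas 4.8 and 4.9, every element of $\mathcal Q$ is a limit of limiting polynomials of runs. Part 4 of Lemma 4.4 then gives $\max\mathcal R\le M_s(z)^2$.

Let $P$ attain $M_{2s}(z)$. It alternates at $2s+1$ points of $\Sigma$, so all its roots lie between those points. Since $P(z)=1$, it is positive at the first of them. Taking every second point shows that $P/M_{2s}(z)\in\mathcal Q$. Thus $M_{2s}(z)\in\mathcal R$.

If $Q=P^2\in\mathcal Q$, then $M_s(z)\le1/|P(z)|$, which forces $1/Q(z)=M_s(z)^2$. Every smaller element of $\mathcal R$ therefore comes from a nonsquare. By Lemma 4.9, it is a limit of larger elements of $\mathcal R$. If some $t$ in the interval were missing from $\mathcal R$, the largest element of $\mathcal R$ below $t$ would contradict this. ∎

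### 4.6 Shadowing in both directions

Let $(w_j)$ be any geometric pseudo-orbit, with $Q$ and $\beta$ as in Lemma 4.4. Let $I$ be the set of persistent nodes where $|Q|=1$. By part 3 of that lemma, the weights outside $I$ decay geometrically.

We work in the space $\mathbb R^I/\mathbb R\mathbf 1$. For $\zeta$ in this space, let $w(\zeta)$ be the probability vector on $I$ proportional to $e^\zeta$. In these coordinates $T$ becomes

$$F(\zeta)=\zeta+2\log|\pi_{w(\zeta)}| .$$

Let $\zeta_j$ be the logarithm of the restriction of $w_j$ to $I$. Near the compact limit set of $(w_j)$, both $H(w)$ and the values $|\pi_w|$ on $I$ are bounded below. The map $\zeta\mapsto w(\zeta)$ has bounded derivatives. Hence, for large $j$, the first two derivatives of $F$ are uniformly bounded on a ball of fixed radius about $\zeta_j$. For every $\gamma<1$ close enough to one,

$$\zeta_{j+1}=F(\zeta_j)+O(\gamma^j).\tag{8}$$

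**Lemma 4.11** (Shadowing with feedback)**.** *Fix such a $\gamma$, and let $J$ be sufficiently large. Give*

$$\mathcal B=\{(\chi_j)_{j\ge J}:\ \|\chi_j\|\le\gamma^{j/2}\}$$

*the product topology. If $e_j$ are continuous functions on $\mathcal B$ with $\|e_j\|\le\gamma^j$, then some $\chi\in\mathcal B$ satisfies*

$$\zeta_{j+1}+\chi_{j+1}=F(\zeta_j+\chi_j)+e_j(\chi)\qquad(j\ge J).$$

*Proof.* Differentiating the orthogonality equations gives $F'(\zeta)=\mathrm{Id}-2\Pi_{w(\zeta)}$. Here $\Pi_w\chi=h/\pi_w$, where $h\in\mathcal P_{s-1}$ is determined by

$$\int h\tilde h\,dw=\int\chi\,\pi_w\tilde h\,dw\qquad(\tilde h\in\mathcal P_{s-1}).$$

The operator $\Pi_w$ annihilates constants and satisfies $\Pi_w^2=\Pi_w$. Thus $B_j=F'(\zeta_j)$ is its own inverse. The formula also defines $\Pi_w$ continuously at the limit points of $(w_j)$, even where some weights vanish.

The kernel of $\Pi_w$ depends only on the signed measure $\pi_ww$. At a limit point $w$, part 1 of Lemma 4.4 gives

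$$\pi_{Tw}\,Tw=Q\,\pi_ww=\pi_ww .$$

So $\Pi=\Pi_w$ and $\Pi'=\Pi_{Tw}$ have the same kernel. This implies $\Pi\Pi'=\Pi$ and $\Pi'\Pi=\Pi'$, and hence $(\Pi-\Pi')^2=0$. Therefore

$$\big((\mathrm{Id}-2\Pi)(\mathrm{Id}-2\Pi')\big)^\ell=\mathrm{Id}+2\ell(\Pi-\Pi').$$

By compactness of the limit set, for each fixed $\ell$,

$$\limsup_{j\to\infty}\|B_jB_{j+1}\cdots B_{j+2\ell-1}\|\le1+C\ell,$$

with $C$ independent of $\ell$. Choose $\ell$ with $1+C\ell<\gamma^{-\ell}$ and split long products into blocks of length $2\ell$. For all large $j$ and all $i\ge j$, this yields

$$\|B_jB_{j+1}\cdots B_i\|\le C\gamma^{-(i-j)/2}.\tag{9}$$

The required equation has the form $\chi_{j+1}=B_j\chi_j+\phi_j(\chi)$, where

$$\phi_j(\chi)=F(\zeta_j+\chi_j)-B_j\chi_j-\zeta_{j+1}+e_j(\chi).$$

By Taylor's theorem and (8), $\|\phi_j\|\le C\gamma^j$ on $\mathcal B$, with $C$ independent of $J$ and of the $e_j$. Define

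$$\Psi(\chi)_j=-\sum_{i\ge j}B_jB_{j+1}\cdots B_i\,\phi_i(\chi).$$

By (9), the series converges uniformly and $\|\Psi(\chi)_j\|\le C\gamma^j$. For large $J$, $\Psi$ is thus a continuous map of the compact convex set $\mathcal B$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. That point satisfies $\chi_j=B_j(\chi_{j+1}-\phi_j(\chi))$, which is the required equation because $B_j^2=\mathrm{Id}$. ∎

**Lemma 4.12** (Asymptotic equivalence with restarted CG)**.**

1. *For every run as in Theorem 1.1, there is an orbit $(\hat w_j)_{j\ge J}$ of $T$ on a subset of $\Sigma$ with $w_j-\hat w_j\to0$.*
2. *Let $(\hat w_j)$ be an orbit of $T$ on a finite set $\Sigma$, and let $\lambda_1<\dots<\lambda_k<\min\Sigma$. For the diagonal matrix with spectrum $\{\lambda_1,\dots,\lambda_k\}\cup\Sigma$, there are an even $J$ and a nonterminating run with $w_j-\hat w_{j+J}\to0$.*

*Proof.* For part 1, the pseudo-orbit is geometric by Lemma 4.5. Apply Lemma 4.11 with $e_j=0$ and set $\hat w_j=w(\zeta_j+\chi_j)$.

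For part 2, make the construction of this subsection for the pseudo-orbit $(\hat w_j)$. By (2), we may choose $\gamma<1$ so that also $\gamma^2>\max_{i\le k}Q(\lambda_i)^{-2}$.

Given $\chi\in\mathcal B$, put $x_j=w(\zeta_j+\chi_j)$. Start from $a_J=(\alpha,\dots,\alpha)$ with $\alpha>0$, and define $a_{j+1}$ from $(x_j,a_j)$ by the second formula in (7). Uniformly on $\mathcal B$, we have $x_j-\hat w_j\to0$. The one-step multipliers of $a_{j,i}$ are therefore bounded while $a_j$ is small, and the product of two consecutive multipliers is

$$Q(\lambda_i)^{-2}+o(1)+O(\|a_j\|).$$

For large even $J$ and small $\alpha$, induction gives $\|a_j\|\le C\alpha\gamma^{j-J}$ on all of $\mathcal B$. The functions

$$e_j(\chi)=2\log|\pi^{x_j,a_j}|-2\log|\pi_{x_j}|\qquad\text{on }I$$

are continuous on $\mathcal B$, and they are $O(\|a_j\|)$ by Lemma 4.7. After decreasing $\alpha$, we have $\|e_j\|\le\gamma^j$.

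Lemma 4.11 now supplies $\chi$ for which the first formula in (7) holds as well. Thus $(x_j,a_j)_{j\ge J}$ is a run of the method. Its starting vector has $k+|I|\ge m+1$ nonzero coordinates. Its deflated weights differ from $x_j$, and hence from $\hat w_j$, by $o(1)$. Renumber the run to begin at zero. ∎

### 4.7 Conclusion

*Proof of Theorem 1.1.* Lemma 4.1 gives nontermination. Lemmas 4.2 and 4.4 give the limits of the shifts, the cycle property, and the upper bound. Lemma 4.5 gives the normalization of $Q$ and the rates. Finally, $M_s(z)<1$, as the linear polynomial $(\lambda_N-t)/(\lambda_N-z)$ shows. ∎

*Proof of Theorem 1.2.* The polynomial $Q$ is a measurable function of $v_0$, because $\pi_{\rm e}$ and $\pi_{\rm o}$ are pointwise limits of continuous functions. By Lemma 4.6, its law is concentrated on the compact set $\mathcal Q$. By Lemma 4.8, the support contains $\mathcal Q^\circ$, which is dense in $\mathcal Q$ by Lemma 4.9. The support of the law of a continuous function of $Q$ is therefore the image of $\mathcal Q$. Apply Lemma 4.10. ∎

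*Proof of Corollary 1.3.* By Theorem 1.1, $\log(\theta_{j,i}-\lambda_i)\sim-j\log Q(\lambda_i)$. The limit in question is therefore $s/\log Q(\lambda_i)$.

Write $g=g_i$. A shifted Chebyshev polynomial gives $M_s(\lambda_i)\le1/C_s(1+2g)$, and convexity gives $C_s(1+2g)\ge1+2s^2g$. Since $2s^2g\le1/8$,

$$\log Q(\lambda_i)\ge2\log(1+2s^2g)\ge3s^2g .$$

Almost surely $|Q|\le1$ on $\Sigma$. Let $B$ be the maximum of $|Q|$ on $[\lambda_{k+1},\lambda_N]$. Markov's inequality and the spacing hypothesis give $B\le1+B/2$, so $B\le2$. Integrate the Chebyshev bound for $Q'$ from $\lambda_i$ to $\lambda_{k+1}$, where $Q=1$. Since $4s\sqrt g\le1$,

$$\log Q(\lambda_i)\le Q(\lambda_i)-1\le2\big(C_{2s}(1+2g)-1\big)\le2\big(\cosh(4s\sqrt g)-1\big)\le18s^2g .\qquad∎$$

*Proof of Theorem 1.4.* In case 1, Lemma 4.12(1) and Theorem 2.2 show that $(w_j)$ converges on each parity. By (4), so do the squared coordinates of $y_j$. If one of them has a positive limit, then $l>k$ and $Q(\lambda_l)=1$. In that case

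$$\frac{r_{j+2,l}}{r_{j,l}}=\frac{W_{j+2}(\lambda_l)}{W_j(\lambda_l)}\,(\pi_{j+1}\pi_{j+2})(\lambda_l)\to\beta>0 .$$

The sign of that coordinate is eventually constant on each parity, and so $y_{2j}$ and $y_{2j+1}$ converge.

In case 2, apply Lemma 4.12(2) to the divergent orbit of Theorem 2.2. This gives a run for a matrix of order $k+s+4$ in which $(w_{2j})$ diverges. If $(y_{2j})$ converged, then so would $(Tw_{2j})$ by (4). So then would $w_{2j+2}=T(Tw_{2j})+o(1)$, a contradiction. For larger orders, add coordinates in which the starting vector is zero. ∎

*Proof of Corollary 1.5.* We claim that

$$b-A\hat x_{j+1}=\frac{r_j}{W_j(0)\,\pi_0(0)\cdots\pi_j(0)} .$$

Put $c=1/(\pi_0(0)\cdots\pi_{j-1}(0))$ and $W_{-1}=1$. By induction, the residual before cycle $j$ is $c\,W_{j-1}(A)v_j/W_{j-1}(0)$. The vector $c\,p_j(A)v_j/p_j(0)$ differs from it by an element of $A\mathcal K_m(A,v_j)$, and it is orthogonal to $\mathcal K_m(A,v_j)$. It is therefore the unique Galerkin residual, which proves the claim.

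Now use $W_j(0)\to D(0)\ne0$, $\ \|r_{j+2}\|/\|r_j\|\to\beta$, and $(\pi_{j+1}\pi_{j+2})(0)\to\beta Q(0)$. ∎
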